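# Encoded Distributed Optimization Beyond Paley Frames and Random Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—In encoded distributed optimization, least-squares data are encoded linearly with redundancy $\beta$ across $m$ nodes, and $e$ failed nodes are ignored. Karakus, Sun and Diggavi conjectured that the Paley frame of a prime $q$ has worst-case relative error bounded independently of $q$ when $e/m$ is small. We disprove this. With a fixed number $m\ge3$ of nodes storing consecutive rows, one failure causes error at least $q^{2/m}$ for all large admissible $q$, and superpolynomial error for infinitely many $q$. With a fixed number of rows per node, the conjecture fails under every assignment of rows. We also construct explicit tight frames from products of determinants and compute their worst-case error exactly. For all $m$, $e$ and $m/(m-e)<\beta\le m/e$, and all sufficiently large data sets, they give an error strictly below the limiting error of random tight frames. For infinite families of parameters, their error under $e$ failures equals the random limit for $e-1$ failures. The frames need many rows per node, exponentially many in $m^2$ when all parameters are proportional to $m$.**

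## I. Introduction

An optimization problem spread over many machines has to be solved even when some of them stop responding. Karakus, Sun and Diggavi [1] proposed to multiply the data by a tall matrix $S$ before distributing it, and then to run an ordinary solver on whatever survives. The design problem is to make the resulting objective value close to optimal for all data and all failure patterns.

Two kinds of encoders are analyzed in [1] and its sequel [2]. Random matrices give an asymptotic error bound that does not depend on the number $n$ of samples. Equiangular tight frames (ETFs) give a deterministic bound, but at redundancy 2 it applies only when the fraction of failed nodes is $O(1/\sqrt n)$. Conjecture 1 of [1] asserts that the dependence on $n$ disappears for the Paley ETF.

Later work has made the MANOVA law [3] the usual benchmark. It describes submatrices of uniformly random tight frames, and also random subframes of Paley and other structured frames [5], [6]. Jacoby and Zamir [7] studied erasures of whole blocks numerically. They observed that the order of the rows matters, and found by search small frames with better average capacity than the benchmark. For worst-case erasures, equi-isoclinic subspaces, when they exist, are optimal against two lost blocks [8]. The explicit frames of [9] tolerate a constant fraction of erasures, but their redundancy is unbounded. We know of no earlier explicit family whose worst-case error is proved to lie below the random limit for arbitrary numbers of failures.

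This paper makes three contributions. First, we construct tight frames whose worst-case error has a closed form. At redundancy 2 they satisfy the bound that was conjectured for Paley frames. Second, we show that they beat random tight frames whenever $m/(m-e)<\beta\le m/e$. This range contains every redundancy that exceeds the minimum $m/(m-e)$ and is at most 2. The gain is at most one node, and a short converse shows that in the interior of this range no tight frame gains a constant fraction of the nodes. Third, we disprove the conjecture. Under a single failure, the Paley frame in its natural order is worse than replication by an unbounded factor.

The construction uses classical identities for the generators of $\mathfrak{gl}_m$ [10], which we prove directly in the case needed. The asymptotic connection between these generators and free probability is due to Biane [11] and to Bufetov and Gorin [12]. Closest in method are the fusion frames built from symmetric groups in [13], and the exact computation of block restricted isometry constants by Young tableaux in [14]. Our contribution is the use of rectangular representations of $\mathfrak{gl}_m$ as codes, and their exact comparison with the random limit at finite $m$.

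For Paley frames, a known obstruction is that cliques limit restricted isometry [15]. Our argument is closer to Bourgain's observation, recorded in [16], that additive structure in a set of characters produces concentrated functions. The superpolynomial bound uses the standard device of making all small primes quadratic residues; see [17].

Section II gives the model and the random benchmark. Section III describes the construction, Section IV contains the lower bounds, and Section V evaluates the formulas. Proofs are in the appendices.

## II. Model and Preliminaries

Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, and let $\theta^*$ minimize $\|X\theta-y\|^2$ over a convex set $C$. The encoder $S\in\mathbb R^{m\ell\times n}$ consists of blocks $S_1,\dots,S_m$ of $\ell$ rows each, and node $i$ holds $S_i[X\;\,y]$. The redundancy is $\beta=m\ell/n$. We call $S$ *tight* if $S^\top S=\beta I$. For $U\subseteq[m]$, the matrix $S_U$ stacks the blocks indexed by $U$.

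If the nodes in $A$ fail, the system returns a minimizer $\hat\theta$ of $\|S_{A^c}(X\theta-y)\|^2$ over $C$. The *worst-case relative error* $\gamma(S,e)$ is the least $\gamma\in[1,\infty]$ such that

$$\|X\hat\theta-y\|^2\le\gamma\,\|X\theta^*-y\|^2$$

for all such problems and all $A$ with $|A|=e$. Define

$$K(S,e):=\max_{|A|=e}\frac{\lambda_{\max}(S_{A^c}^\top S_{A^c})}{\lambda_{\min}(S_{A^c}^\top S_{A^c})},\qquad \Phi(K):=\frac{(K+1)^2}{4K},$$

with $K(S,e)=\infty$ if one of these matrices is singular. On $[1,\infty)$ the function $\Phi$ is strictly increasing, and $K/4\le\Phi(K)\le K$.

*Proposition 1:* For every $S$, we have $\gamma(S,e)=\Phi(K(S,e))$. Unconstrained problems attain this value.

This is a form of the Kantorovich inequality [18]; Appendix A gives the proof. Theorem 4 of [1] states the lower bound $\frac14(1+\sqrt K)^2$, which is somewhat too large when $K>1$. We do not use it.

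For $0<\epsilon<1$ and $1/(1-\epsilon)<\beta\le1/\epsilon$, put

$$K_R(\beta,\epsilon):=\Big(\sqrt{(1-\epsilon)(1-1/\beta)}-\sqrt{\epsilon/\beta}\Big)^{-2},\qquad \gamma_R(\beta,\epsilon):=\Phi(K_R(\beta,\epsilon)).$$

*Proposition 2 ([3], [4]):* Fix $m$, $e\ge1$ and $\beta$ with $m/(m-e)<\beta\le m/e$, and let $S$ be uniformly distributed among tight encoders. For each $A$ with $|A|=e$, the extreme eigenvalues of $S_{A^c}^\top S_{A^c}/\beta$ converge in probability to $1/K_R(\beta,e/m)$ and $1$ as $n\to\infty$. Hence $\gamma(S,e)\to\gamma_R(\beta,e/m)$ in probability.

## III. Encoding with Products of Determinants

Fix integers $a\ge1$ and $1\le k<m$. Let $Z$ be a $k\times m$ matrix of indeterminates, with one column for each node. Give real polynomials in $Z$ the inner product in which distinct monomials are orthogonal and $\|Z^\nu\|^2=\prod_{s,i}\nu_{si}!$. Multiplication by $Z_{si}$ is then adjoint to $\partial_{si}:=\partial/\partial Z_{si}$.

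Let $V$ be the span of all products of $a$ maximal minors of $Z$, and let $\ell=\dim V$. The derivation

$$E_{ij}:=\sum_{s=1}^kZ_{si}\,\partial_{sj}$$

replaces column $j$ by column $i$ in a minor, and kills minors that do not contain column $j$. It therefore preserves $V$, and $E_{ij}^\top=E_{ji}$. Let $\Omega$ be the symmetric operator on $V^m$ whose $(i,j)$ block is $E_{ji}$, and define

$$\Pi:=\frac{aI-\Omega}{a+k}.$$

*Theorem 1:* The operator $\Pi$ is an orthogonal projection of rank $n=\ell a(m-k)/(a+k)$. Let the columns of $S/\sqrt\beta$ be an orthonormal basis of its range, written in an orthonormal basis of $V$ at each node. Then $S$ is tight, with

$$\beta=\frac{m(a+k)}{a(m-k)},$$

and for $1\le e\le k$,

$$\gamma(S,e)=\Phi\left(\frac{a+\min\{k,\,m-e-1\}}{k-e+1}\right).\tag{1}$$

The proof is in Appendix B. Its main point is that the principal submatrix of $\Omega$ on any $e$ nodes has no eigenvalue below $-(e-1)$, however large $a$ and $k$ are.

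By symmetry, each $S_iS_i^\top$ has trace $\ell$. An orthogonal change of basis within each node therefore gives all rows unit norm, as required in [1], without changing $\gamma$. Direct sums of copies of $S$ handle larger data sets with the same error.

*Corollary 1:* Let $4\mid m$, $k=m/4$ and $a=m/2$. Then $\beta=2$, and for $1\le e<m/4$,

$$\gamma(S,e)\le\frac{3}{1-4e/m}\le\left(\frac{2}{1-2\sqrt{e/m}}\right)^2.$$

When $a$ and $k$ are chosen for a given number of failures, these frames improve on random coding.

*Theorem 2:*

1) Fix $m$, $e\ge1$ and a rational $\beta$ with $m/(m-e)<\beta\le m/e$. There is a constant $\gamma_0<\gamma_R(\beta,e/m)$ with the following property. For all sufficiently large $\ell,n$ with $m\ell/n=\beta$, an explicit tight encoder of size $m\ell\times n$ satisfies $\gamma(S,e)\le\gamma_0$.

2) Suppose that $2\le e\le k<m/2$ and $a(k-e+1)=(e-1)(m-k)$. Then the frame of Theorem 1 satisfies

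$$\gamma(S,e)=\gamma_R\Big(\beta,\frac{e-1}{m}\Big).$$

Appendix C gives the proof and the choice of parameters. Part 2 applies to every $2\le e<m/2$, with $k=e$ and $a=(e-1)(m-e)$. If $4(e-1)<m$, it also applies with $k=2(e-1)$ and $a=m-k$. In that case $\beta=(1-k/m)^{-2}$ and $K(S,e)=m/(e-1)$.

*Near the minimum redundancy:* Let $e<m/2$, and let $s=m-e-n/\ell$ be the spare storage of the survivors, measured in nodes. The choice $k=e$ gives $s=e(m-e)/(a+e)$, and

$$K(S,e)=\frac{e(m-e)}{s},\qquad\text{whereas}\qquad K_R(\beta,e/m)\sim\frac{4e(m-e)}{s^2}\quad(s\to0).$$

For fixed $m$, any real MDS code has finite error even at $s=0$. The point of the first formula is its quadratic dependence on $m$.

*Block length:* The space $V$ is the representation of $\mathfrak{gl}_m$ whose Young diagram is a $k\times a$ rectangle. Weyl's formula [19] gives

$$\ell=\prod_{i=1}^k\prod_{j=1}^{m-k}\frac{a+i+j-1}{i+j-1}.$$

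This is $\exp(\Theta(m^2))$ when $a$, $k$ and $m-k$ are proportional to $m$. The construction therefore concerns data sets that are very large compared with the network.

## IV. Lower Bounds

Let $q\equiv1\pmod4$ be prime, and let $\chi$ be its quadratic character. The Paley frame of [1] is the tight matrix $S$ of size $(q+1)\times\frac{q+1}2$, with rows indexed by $0,1,\dots,q-1,\infty$, such that $SS^\top=I+H/\sqrt q$. Here

$$H_{xx'}=-\chi(x-x'),\qquad H_{x\infty}=H_{\infty x}=1,\qquad H_{\infty\infty}=0.$$

Conjecture 1 of [1] states that, for a universal constant $c$,

$$\gamma(S,e)\le\left(\frac{2}{1-c\sqrt{e/m}}\right)^2\qquad\text{for }1\le e<m/c^2.\tag{2}$$

Equal blocks require $m\ell=q+1$, and hence $4\nmid m$.

*Theorem 3:* Let $S$ be the Paley frame of a prime $q\equiv1\pmod4$, with $m\ell=q+1$.

1) Fix $m\ge3$ with $4\nmid m$, and let each node store consecutive rows. Then $\gamma(S,1)\ge q^{2/m}$ for all sufficiently large such $q$.

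2) In the same setting, there is $\delta=\delta(m)>0$ such that $\gamma(S,1)\ge\exp\big((\ln q)^{1+\delta}\big)$ for infinitely many such $q$.

3) Fix $\ell\ge1$ and $0<\epsilon<1/2$. For all sufficiently large such $q$ and every assignment of rows to nodes, $\gamma(S,\lceil\epsilon m\rceil)\ge q^{2\epsilon/\ell}$.

The proof is in Appendix D. Part 1 contradicts (2) once $m>c^2$, and part 3 does so once $\epsilon<1/c^2$. For comparison, storing each sample on two different nodes gives $K(S,1)\le2$, and thus $\gamma(S,1)\le9/8$. Theorem 3 is consistent with the probabilistic bound and the experiments of [1], which do not concern worst-case data and failures.

The next bound shows that the improvement in Theorem 2 has to vanish as the network grows.

*Proposition 3:* Consider tight encoders with $m\to\infty$, $e/m\to\epsilon\in(0,1)$, arbitrary $\ell$, and redundancy tending to $\beta$, where $1/(1-\epsilon)<\beta<1/\epsilon$. Then $\liminf\gamma(S,e)\ge\gamma_R(\beta,\epsilon)$.

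Thus the encoders of Theorem 2 are asymptotically optimal among tight frames in this range. The proof, in Appendix E, is a resolvent argument in the style of the barrier method [20]. We do not determine the optimal error at finite $m$.

## V. Numerical Results

The table evaluates the formulas at $\beta=2$; no simulation is involved. The Gaussian column is the limit $\big(\frac{\varrho+1}{\varrho-1}\big)^2$, where $\varrho=\beta(1-e/m)$. It follows from Proposition 1 and the singular value limits used in [1, Appendix D].

| $m$ | $e$ | $(a,k)$ | Theorem 1 | Random tight, $n\to\infty$ | Gaussian, $n\to\infty$ |
|---|---|---|---|---|---|
| 6 | 2 | (6, 2) | 2.53 | 9.25 | 49 |
| 8 | 3 | (12, 3) | 4.27 | 16.25 | 81 |
| 16 | 4 | (24, 6) | 3.03 | 4.25 | 25 |
| 32 | 8 | (48, 12) | 3.52 | 4.25 | 25 |
| 32 | 15 | (240, 15) | 64.25 | 256.25 | 1089 |

Replication has infinite worst-case error in every row. The first row has $\ell=13860$ and $n=41580$. The other block lengths are much larger.

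## References

[1] C. Karakus, Y. Sun, and S. Diggavi, "Encoded distributed optimization," in *Proc. IEEE ISIT*, 2017.

[2] C. Karakus, Y. Sun, S. Diggavi, and W. Yin, "Redundancy techniques for straggler mitigation in distributed optimization and learning," *J. Mach. Learn. Res.*, vol. 20, 2019.

[3] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.

[4] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014.

[5] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci.*, vol. 114, 2017.

[6] M. Magsino, D. G. Mixon, and H. Parshall, "Kesten–McKay law for random subensembles of Paley equiangular tight frames," *Constr. Approx.*, vol. 53, 2021.

[7] I. Jacoby and R. Zamir, "Frame codes for the block-erasure channel," in *Proc. IEEE ISIT*, 2024.

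[8] B. G. Bodmann, "Optimal linear transmission by loss-insensitive packet encoding," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[9] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," *Linear Algebra Appl.*, vol. 437, 2012.

[10] H. S. Green, "Characteristic identities for generators of GL(n), O(n) and Sp(n)," *J. Math. Phys.*, vol. 12, 1971.

[11] P. Biane, "Representations of unitary groups and free convolution," *Publ. Res. Inst. Math. Sci.*, vol. 31, 1995.

[12] A. Bufetov and V. Gorin, "Representations of classical Lie groups and quantized free convolution," *Geom. Funct. Anal.*, vol. 25, 2015.

[13] M. Fickus, J. W. Iverson, J. Jasper, and D. G. Mixon, "Totally symmetric Grassmannian codes," arXiv:2406.19542, 2024.

[14] "Exactly computing block restricted isometry constants with Young tableaux," arXiv:2612.19502, 2026.

[15] A. S. Bandeira, M. Fickus, D. G. Mixon, and P. Wong, "The road to deterministic matrices with the restricted isometry property," *J. Fourier Anal. Appl.*, vol. 19, 2013.

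[16] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," *Rev. Mat. Iberoam.*, vol. 24, 2008.

[17] A. Granville and K. Soundararajan, "Large character sums," *J. Amer. Math. Soc.*, vol. 14, 2001.

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[19] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer, 1991.

[20] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[21] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. American Mathematical Society, 2004.

## Appendix A: Proof of Proposition 1

Fix $A$, and let $M=S_{A^c}^\top S_{A^c}$. If $M$ is singular, take $C=\mathbb R$, $y=0$, and a nonzero $X\in\ker M$. Every $\theta$ then solves the encoded problem, so the error is infinite.

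Otherwise, let $\lambda\le\mu$ be the extreme eigenvalues of $M$. Put $u=X\hat\theta-y$ and $r=X\theta^*-y$. Then

$$(\lambda+\mu)\|Mu\|\|r\|\overset{(a)}\ge(\lambda+\mu)\langle Mu,u\rangle\overset{(b)}\ge\|Mu\|^2+\lambda\mu\|u\|^2\ge2\sqrt{\lambda\mu}\,\|Mu\|\|u\|.$$

Here (a) uses the optimality condition $\langle Mu,r-u\rangle\ge0$, and (b) uses $(M-\lambda I)(\mu I-M)\succeq0$. Thus $\|u\|^2\le\Phi(\mu/\lambda)\|r\|^2$.

For equality we may assume $\lambda<\mu$. Take unit eigenvectors $v_\lambda,v_\mu$, and let $u=\sqrt\mu\,v_\lambda+\sqrt\lambda\,v_\mu$. Let $X$ be a nonzero vector in their span that is orthogonal to $Mu$, and set $y=-u$ and $C=\mathbb R$. Then $\hat\theta=0$, and $r$ is the projection of $u$ onto $Mu$. All three inequalities become equalities. ■

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Lemma 1:* On $V^m$, we have $(\Omega+kI)^2=(a+k)(\Omega+kI)$.

*Proof:* Define a map $B$ from $m$-tuples to $k$-tuples of polynomials by $(Bf)_s=\sum_jZ_{sj}f_j$. Its adjoint is $(B^\top g)_i=\sum_s\partial_{si}g_s$. The product rule gives

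$$(B^\top Bf)_i=kf_i+\sum_jE_{ji}f_j,$$

so $B^\top B=\Omega+kI$ on $V^m$.

The $(s,t)$ block of $BB^\top$ is the derivation $R_{st}=\sum_jZ_{sj}\partial_{tj}$, which replaces row $t$ by row $s$. It multiplies each maximal minor by $\delta_{st}$, so it acts on $V$ as $a\delta_{st}$. Hence, for $f\in V^m$,

$$(BB^\top Bf)_s=\sum_{t,j}R_{st}(Z_{tj}f_j)=\sum_{t,j}\big(Z_{sj}f_j+a\delta_{st}Z_{tj}f_j\big)=(a+k)(Bf)_s.$$

Applying $B^\top$ proves the lemma. ■

It follows that $\Pi=I-(\Omega+kI)/(a+k)$ is an orthogonal projection. Elements of $V$ are homogeneous of degree $ak$, so $\sum_iE_{ii}=akI$ and $\operatorname{tr}\Omega=ak\ell$. This gives the stated rank and redundancy.

*Lemma 2:* If $U\subseteq[m]$ has $u$ elements, with $1\le u\le k+1$, then the principal block submatrix $\Omega_U$ has least eigenvalue $-(u-1)$.

*Proof:* Permuting the columns of $Z$ acts orthogonally on $V$, so we may take $U=[u]$. With matrix units $e_{ij}$ of order $u$, write

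$$\Omega_U=\sum_{p,r\le u}e_{pr}\otimes E_{rp},\qquad D_{ij}:=e_{ij}\otimes I+I\otimes E_{ij}.$$

The relation $[E_{ij},E_{rp}]=\delta_{jr}E_{ip}-\delta_{pi}E_{rj}$ gives

$$[I\otimes E_{ij},\Omega_U]=\sum_pe_{pj}\otimes E_{ip}-\sum_re_{ir}\otimes E_{rj}=-[e_{ij}\otimes I,\Omega_U].$$

Thus every $D_{ij}$ preserves every eigenspace of $\Omega_U$.

Assign to a monomial in position $p$ the level $p+\sum_jj\deg_j$, where $\deg_j$ is its degree in column $j$. Each $D_{ij}$ with $i<j$ lowers the level, so all sufficiently long products of these operators vanish on $V^u$. Consequently, each eigenspace contains some $f\ne0$ with $D_{ij}f=0$ for all $i<j$.

Let $\lambda$ be the eigenvalue of $f$, and let $p$ be the largest index with $f_p\ne0$. For $j<p$, the $j$th component of $D_{jp}f=0$ reads $E_{jp}f_j=-f_p$. Therefore

$$\lambda f_p=\sum_{j\le p}E_{jp}f_j=\big(E_{pp}-(p-1)I\big)f_p.$$

Since $E_{pp}\succeq0$, we obtain $\lambda\ge-(u-1)$.

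For equality, let $c_p$ be $(-1)^p$ times the minor on the columns $[k+1]\setminus\{p\}$. The alternating property of determinants gives

$$E_{ji}c_p=\delta_{ij}c_p-\delta_{jp}c_i\qquad(i,j,p\le u).$$

Set $f_j=c_jc_u^{a-1}\in V$. Then

$$\sum_{j\le u}E_{ji}f_j=(1-u)\,c_ic_u^{a-1}+(a-1)\,c_u^{a-2}(c_ic_u-c_uc_i)=-(u-1)f_i,$$

where the second term is absent if $a=1$. ■

Since $S_US_U^\top=\beta(aI-\Omega_U)/(a+k)$, Lemma 2 yields

$$\lambda_{\max}(S_U^\top S_U)=\beta\,\frac{a+\min\{k,|U|-1\}}{a+k}\tag{3}$$

for $1\le|U|\le k+1$. The value at $|U|=k+1$ is $\beta$, so (3) holds for larger sets by monotonicity. If $|A|=e\le k$, tightness and (3) give

$$\lambda_{\min}(S_{A^c}^\top S_{A^c})=\beta-\lambda_{\max}(S_A^\top S_A)=\beta\,\frac{k-e+1}{a+k}.$$

Apply (3) with $U=A^c$, and then Proposition 1, to obtain (1).

For Corollary 1, we have $\gamma\le K\le(3m/4)/(m/4-e)$. The second inequality follows from $1-4\epsilon\ge(1-2\sqrt\epsilon)^2$ for $0\le\epsilon\le1/4$. ■

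## Appendix C: Proof of Theorem 2

Put $\rho=m/\beta$. For $0<x<m-\rho$, define

$$h(x):=\frac{x(m-x)}{m-x-\rho}=x+\frac{\rho x}{m-x-\rho}.$$

*Lemma 3:* If $0<t\le\rho<m-t$, then

$$K_R(\beta,t/m)=\min_{t<x<m-\rho}\frac{h(x)}{x-t}.$$

The minimizer is the unique point of this interval at which

$$\frac{t}{x(x-t)}=\frac{\rho}{(m-x)(m-x-\rho)}.\tag{4}$$

*Proof:* Write $t/m=\sin^2\alpha$ and $\rho/m=\sin^2\phi$, where $\alpha,\phi>0$ and $\alpha+\phi<\pi/2$. The reciprocal of $h(x)/(x-t)$ is

$$F(x)=\Big(1-\frac tx\Big)\Big(1-\frac\rho{m-x}\Big)=1-\frac{t(1-\rho/m)}{x}-\frac{\rho(1-t/m)}{m-x}.$$

This function is strictly concave on $(0,m)$. By the Cauchy–Schwarz inequality, its maximum is

$$1-(\sin\alpha\cos\phi+\cos\alpha\sin\phi)^2=\cos^2(\alpha+\phi)=1/K_R(\beta,t/m).$$

The maximum is positive, and $F$ is positive only on $(t,m-\rho)$. Equation (4) is the condition $(\ln F)'=0$. ■

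*Part 1.* Let $x$ be the minimizer for $t=e$, and choose

$$k=\lfloor x\rfloor,\qquad a=\Big\lfloor\frac{\rho k}{m-k-\rho}\Big\rfloor+1,\qquad\tau=k+1-x\in(0,1].$$

Then $e\le k<m-\rho$. The frame $S^0$ of Theorem 1 has dimensions $\ell_0,n_0$ satisfying $n_0/\ell_0=a(m-k)/(a+k)>\rho$. Moreover,

$$K(S^0,e)\le\frac{a+k}{k-e+1}\le\frac{h(k)+1}{k-e+1}\overset{(a)}\le\frac{h(x)+\tau}{x-e+\tau}\overset{(b)}<\frac{h(x)}{x-e}=K_R(\beta,e/m).$$

Step (a) holds because $h(x)-x$ is increasing, and (b) holds because $h(x)>x-e$.

For large $\ell$ and $n=\rho\ell$, we have $\lfloor\ell/\ell_0\rfloor n_0\ge n$. Take the nodewise direct sum of $\lfloor\ell/\ell_0\rfloor$ copies of $S^0$. Pad each node with zero rows to length $\ell$, keep the first $n$ columns, and rescale. The result is tight. Deleting columns replaces each $S_{A^c}^\top S_{A^c}$ by a principal submatrix, which cannot increase its condition number. So we may take $\gamma_0=\Phi(K(S^0,e))$.

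*Part 2.* Put $t=e-1$. Here $\rho=a(m-k)/(a+k)$, so $\rho/(m-k-\rho)=a/k$ and $h(k)=a+k$. In particular, $t<k<m-\rho$. Substituting $a=t(m-k)/(k-t)$ gives

$$\rho-t=\frac{t(m-2k)(m-t)}{t(m-k)+k(k-t)}>0,$$

so Lemma 3 applies. At $x=k$, equation (4) becomes $t(m-k)=a(k-t)$, which is the hypothesis. Hence $K_R(\beta,t/m)=(a+k)/(k-e+1)$. This equals $K(S,e)$, because $k\le m-e-1$. ■

## Appendix D: Proof of Theorem 3

Write $\omega^u=\exp(2\pi\mathrm iu/q)$ for real $u$. For $j\not\equiv0\pmod q$, define $\psi_j(x)=\omega^{jx}$ and $\psi_j(\infty)=0$. The quadratic Gauss sum gives $H\psi_j=-\chi(j)\sqrt q\,\psi_j$. Thus $\psi_j$ belongs to the complex column space of $S$ whenever $\chi(j)=-1$.

For a polynomial $P$, let $\|P\|_\infty$ be its maximum modulus on the unit circle. Let $\|P\|_\sigma$ be its maximum modulus on the arc $\pi\sigma\le|\arg z|\le\pi$.

*Lemma 4:* Suppose that $e<m/2$ and that some $e$ nodes contain at least $\sigma q$ consecutive finite rows, where $0<\sigma<1$. Let $P(z)=\sum_{t=0}^{L-1}P_tz^t$ be nonzero, with $L\le q$. If there is $j_0$ such that $\chi(j_0+t)=-1$ whenever $P_t\ne0$, then

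$$\gamma(S,e)\ge\frac{\|P\|_\infty^2}{4L\,\|P\|_\sigma^2}.$$

*Proof:* Let $A$ be these nodes, and let $x_0$ be the midpoint of the consecutive rows. The vector

$$f=\sum_tP_t\,\omega^{-tx_0}\psi_{j_0+t}$$

lies in the complex column space of $S$, and $|f(x)|=|P(\omega^{x-x_0})|$ for finite $x$. Orthogonality gives $\|f\|^2=q\sum_t|P_t|^2\ge q\|P\|_\infty^2/L$.

Every surviving finite row has cyclic distance at least $\sigma q/2$ from $x_0$, and $f(\infty)=0$. The surviving part of $f$ therefore has squared norm at most $q\|P\|_\sigma^2$. Since $S^\top S=2I$,

$$\lambda_{\min}(S_{A^c}^\top S_{A^c})\le2L\,\|P\|_\sigma^2/\|P\|_\infty^2.$$

The largest eigenvalue is 2, because $S_A$ has fewer than $n$ rows. Now use $\gamma\ge K/4$. ■

We use the Dolph–Chebyshev window

$$W_D(\exp(\mathrm i\varphi)):=\exp(\mathrm iD\varphi/2)\;T_D\!\left(\frac{\cos(\varphi/2)}{\cos(\pi\sigma/2)}\right),$$

where $T_D$ is the Chebyshev polynomial. By the parity of $T_D$, this is a polynomial of degree $D$, and $\|W_D\|_\sigma\le1$. Since $\ln(\sec v+\tan v)\ge v$ on $[0,\pi/2)$,

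$$\|W_D\|_\infty\ge T_D(\sec(\pi\sigma/2))\ge\tfrac12\exp(\pi\sigma D/2).\tag{5}$$

*Parts 1 and 3.* Weil's bound [21] states that $\big|\sum_j\chi\big(\prod_{i=1}^r(j+t_i)\big)\big|\le(r-1)\sqrt q$ for $r\ge1$ distinct residues $t_i$. Take $L=\lfloor0.7\ln q\rfloor$, so that $2^L\le q^{0.49}$. Then

$$\sum_{j\bmod q}\;\prod_{t=0}^{L-1}\frac{1-\chi(j+t)}2\ge\frac q{2^L}-L\sqrt q>L$$

for large $q$. The terms in which some $j+t$ vanishes contribute at most $L$. Hence there are $L$ consecutive nonresidues. For fixed $\sigma$ and large $q$, Lemma 4 with $P=W_{L-1}$ and (5) give

$$\gamma(S,e)\ge\frac{\exp(\pi\sigma(L-1))}{16L}\ge q^{2\sigma},$$

since $0.7\pi>2$.

For part 1, fail a node that does not hold row $\infty$, and take $\sigma=1/m$. For part 3, put $e=\lceil\epsilon m\rceil$, which is below $m/2$ for large $q$. The rows $0,\dots,e-1$ occupy at most $e$ nodes, and $e\ge\epsilon q/\ell$. Take $\sigma=\epsilon/\ell$.

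*Part 2.* Put $\sigma=1/m$ and $Q=2m^2$. On the arc $J=\{|\arg z|\le\pi/(2m)\}$, we have

$$|W_D|\ge\tfrac12\exp(bD),\qquad b:=\operatorname{arccosh}\frac{\cos(\pi/(4m))}{\cos(\pi/(2m))}>0.\tag{6}$$

Fix $\eta\in(0,1)$ with $2Q\eta\,(b+\ln(6m))\le b/2$. For a large parameter $Y$, let $L=\lfloor Y^{1+\eta}\rfloor$.

We first choose the prime. Impose the following congruences, whose moduli are pairwise coprime:

- $q\equiv5\pmod8$;
- $q\equiv-1$ modulo the odd part of $m$;
- $q\equiv1\pmod p$ for every prime $p\le Y$ with $p\nmid2m$.

Linnik's theorem [21] states that every reduced residue class contains a prime bounded by a fixed power of the modulus. Together with Chebyshev's estimates, it gives such a prime with $\ln q=O_m(Y)$. The last congruences force $q>Y^2\ge L$ for large $Y$. We have $m\mid q+1$ and $\chi(Q)=\chi(2)=-1$. By quadratic reciprocity, $\chi(p)=1$ for all the primes $p$ listed above.

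Next we find an interval that consists mostly of nonresidues. Let $j_0=\lceil q/Q\rceil$. For $0\le t<L$, the integers $u_t=Q(j_0+t)-q$ are distinct, lie in $[1,QL]$, and are coprime to $2m$. Since $\chi(j_0+t)=-\chi(u_t)$, the number $j_0+t$ is a nonresidue unless $u_t$ has a prime factor above $Y$. By Mertens' estimate, the number of such exceptional $t$ is at most

$$QL\sum_{Y<p\le QL}\frac1p=QL\big(\ln(1+\eta)+o(1)\big)\le N:=\lfloor2Q\eta L\rfloor.$$

Finally we remove the exceptional frequencies. Put $D=L-1-N$. Counting dimensions, there is a nonzero polynomial $g$ of degree at most $N$ such that $P=gW_D$ has zero coefficient at every exceptional $t$.

Interpolate $g$ at $N+1$ equally spaced points of $J$, including its endpoints. The points with indices $i,j$ are at distance at least $2|i-j|/(mN)$. Lagrange's formula gives

$$\|g\|_\infty\le\max_J|g|\sum_{i=0}^N\frac{(mN)^N}{i!\,(N-i)!}\le(6m)^N\max_J|g|.$$

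Combining this with (6) and $\|P\|_\sigma\le\|g\|_\infty$, we get

$$\frac{\|P\|_\infty}{\|P\|_\sigma}\ge\tfrac12\exp(bD)\,(6m)^{-N}\ge\tfrac12\exp(bL/2-b).$$

Lemma 4 now gives $\gamma(S,1)\ge\exp(bL-2b)/(16L)$. Since $\ln q=O_m(Y)$, this exceeds $\exp((\ln q)^{1+\eta/2})$ for large $Y$. Letting $Y\to\infty$ produces infinitely many primes. ■

## Appendix E: Proof of Proposition 3

Rescale so that $S^\top S=I$, and put $\rho=n/\ell$. Suppose that $0<z<1$ and that $S_{A^c}^\top S_{A^c}\succ zI$ whenever $|A|=e$. Then $G_A=(S_{A^c}^\top S_{A^c}-zI)^{-1}$ is positive definite for all $|A|\le e$, and

$$\sum_{i\in A}\operatorname{tr}S_iG_AS_i^\top=(1-z)\operatorname{tr}G_A-n,\qquad\sum_{i\notin A}\operatorname{tr}S_iG_AS_i^\top=n+z\operatorname{tr}G_A.$$

For $1\le j\le e$, let $x_j$ be the average of $\ell^{-1}\operatorname{tr}S_iG_AS_i^\top$ over $|A|=j$ and $i\in A$. Let $w_j$ be the corresponding average over $i\notin A$. With $b_j=(1-z)(m-j)$, eliminating $\operatorname{tr}G_A$ gives

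$$b_jw_j=\rho+zj\,x_j.$$

If $i\in A$ and $Q=S_iG_AS_i^\top$, the Woodbury identity gives $S_iG_{A\setminus\{i\}}S_i^\top=Q(I+Q)^{-1}$. Put $v_j=1/(1+x_j)\in(0,1]$. By Jensen's inequality, $w_j\le1-v_{j+1}$ for $1\le j<e$. Therefore

$$b_j(v_j-v_{j+1})\ge\rho-b_j-zj+b_jv_j+\frac{zj}{v_j}\ge\rho-\big(\sqrt{b_j}-\sqrt{zj}\big)^2.\tag{7}$$

Write $\epsilon=\sin^2\alpha$, $1/\beta=\sin^2\phi$ and $z=\sin^2\zeta$ with acute angles, and fix any $\zeta$ with $\pi/2-\alpha-\phi<\zeta<\pi/2-\alpha$. As $j/m\to\epsilon$, the right side of (7), divided by $m$, tends to

$$\sin^2\phi-\cos^2(\alpha+\zeta)>0.$$

For large $m$, the sequence $v_j$ would thus decrease by a fixed positive amount at each of the last $\lfloor\sqrt m\rfloor$ steps before $j=e$. This is impossible in $(0,1]$. Hence, for all large $m$, some failure set has $\lambda_{\min}(S_{A^c}^\top S_{A^c})\le z$.

Since $\beta\epsilon<1$, eventually $e\ell<n$, so the largest eigenvalue of the same matrix is 1. Letting $\zeta$ decrease to $\pi/2-\alpha-\phi$ gives $\liminf K(S,e)\ge K_R(\beta,\epsilon)$. Proposition 1 completes the proof. ■
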